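# Truncated polynomial Krylov subspace methods: prescribing the effect of the truncation length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonalizing against only the last $k$ basis vectors is the simplest way to make polynomial Krylov solvers for Sylvester equations affordable. Palitta, Schweitzer and Simoncini observed that a larger $k$ can lead to more iterations, and left this behavior unexplained. We show that, in exact arithmetic, every ranking of the lengths $1,\dots,K$ occurs. Given any numbers $\varrho_1,\dots,\varrho_K$ in a neighborhood of $1$ that depends on $K$, we construct a Lyapunov equation on which the method with truncation length $k$ has asymptotic convergence factor exactly $\varrho_k$. The coefficient matrix is real, normal and negative definite, with order and condition number at most $4K$. The factors are the same for an open set of rank-one right-hand sides. We also give an explicit nonnormal example, of any order $m\ge4$, on which $k=m-1$ diverges exponentially while every other $k\ge1$ yields the exact solution in $m$ steps.

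## 1. Introduction

Short orthogonalization windows have regained attention as building blocks of sketched Krylov methods [10, 13]. Palitta, Schweitzer and Simoncini [13] brought them to the Sylvester equation

$$AX+XB=c_1c_2^\top, \tag{1.1}$$

which is a Lyapunov equation when $B=A^\top$ and $c_1=c_2$. They propose two solvers. In the sketched one, the exact-arithmetic iterates do not depend on the truncation length $k$. In the plain truncated one [13, Algorithm 2] they do, and the dependence is not monotone. In [13, Example 6.1], raising the length on one side from 40 to 60 raises the iteration count from 565 to 601 for one problem and from 671 to 742 for another. The authors leave this for further analysis.

One might hope that the effect is a bounded fluctuation, or that it disappears for normal matrices with separated fields of values. One might at least expect convergence for one length to imply convergence for all larger ones. Our goal is to show that none of these guarantees can be added to the results of [13].

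We prove that the asymptotic convergence factors for $k=1,\dots,K$ can be prescribed independently in a small interval around $1$, using a real, normal, negative definite matrix (Theorem 4.3). Any subset of these lengths can therefore be made to diverge, while the iteration counts of the others stand in any given proportions as the tolerance tends to zero (Corollary 4.4). The right-hand side needs no tuning: for large versions of the same matrices, a Gaussian vector works with high probability.

The proof has two ingredients. For normal matrices with spectrum near the vertices of a suitable regular polygon, and nearly equidistributed starting vectors, the truncated process converges to a stationary recurrence. To first order, this recurrence solves a one-sided approximation problem of degree $k$. A degree argument then shows that the $K$ one-sided approximants of a single function can take arbitrary values at one point.

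For linear systems, truncation goes back to Saad [14], and the resulting delay has been analyzed by Jia [11] and by Simoncini and Szyld [16]. The closest examples that we know concern restarting. Embree [7] exhibits a system that GMRES(1) solves exactly while GMRES(2) stagnates. Following Greenbaum, Pták and Strakoš [9], the papers [6, 15, 17] prescribe finitely many residual norms for one restart length. Here, $K$ infinite iterations have to be controlled with the same normal matrix.

Limits of restarted processes for symmetric matrices are the subject of Forsythe's conjecture; see [8] and its recent resolution [4]. Drăgănescu and Spinu [5] use circular spectra to study examples in which a longer Orthomin recurrence brings no improvement. We are not aware of an earlier result that prescribes convergence factors across truncation lengths.

Section 2 recalls the method and derives a formula for its residual. Section 3 determines the limit of the truncated process, and Section 4 uses it to prescribe the factors. Section 5 presents the explicit example, and Section 6 concludes. Two auxiliary results on quadrature rules are proved in Appendix A.

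All statements refer to exact arithmetic and to unit vectors $c_1,c_2$. A real matrix is called negative definite if its symmetric part is. We write $e_j$ for the canonical vectors and $T_l$ for the Chebyshev polynomials, and for $b\in\mathbb R^{k+1}$ we set $t_b=\sum_{l=0}^k b_lT_l$. The integer $K\ge1$ is fixed. Constants in $O(\cdot)$ and $\asymp$, and thresholds implied by the word "small", depend only on $K$.

## 2. Background material

### 2.1. The truncated Arnoldi relation

Starting from $u_1=c_1$, the process with truncation length $k\ge1$ computes unit vectors by

$$h_{d+1,d}u_{d+1}=Au_d-\sum_{i=d-k+1}^{d}h_{id}u_i,\qquad h_{id}=u_i^\top Au_d,\quad h_{d+1,d}\ge0. \tag{2.1}$$

Quantities with a nonpositive index, and all other entries of $H=(h_{ij})$, are zero. The process breaks down if $h_{d+1,d}=0$. Any $k+1$ consecutive vectors are orthonormal. Moreover, $u_{d+1}=p_d(A)c_1$, where $p_d$ is a multiple of the characteristic polynomial of the leading $d\times d$ block $H_d$.

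The same process for $(B^\top,c_2)$, with length $\tilde k$, gives $v_{d+1}=q_d(B^\top)c_2$ and $\tilde H_d$. The truncated method of [13] sets

$$X_d=[u_1,\dots,u_d]\,Y_d\,[v_1,\dots,v_d]^\top,\qquad H_dY_d+Y_d\tilde H_d^\top=e_1e_1^\top. \tag{2.2}$$

We call the method *well defined* if neither process breaks down and (2.2) has a unique solution for every $d$. Its residual is $R_d=c_1c_2^\top-AX_d-X_dB$. Its *convergence factor* is $\lim_d\|R_d\|_F^{1/d}$, when this limit exists. For Lyapunov equations we take $\tilde k=k$.

### 2.2. A representation of the residual

The next formula is a variant of Beckermann's representation of Galerkin residuals [2]. It does not require orthogonal bases.

**Proposition 2.1.** *Write $p=p_d$, $q=q_d$, $u=u_{d+1}$ and $v=v_{d+1}$. Let $\mathcal L$ be a vertical line, oriented upwards. Suppose that the zeros of $p$ and the eigenvalues of $A$ lie to its left, and that the zeros of $q(-\,\cdot)$ and the eigenvalues of $-B$ lie to its right. Then (2.2) has a unique solution, and*

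$$R_d=q(-A)^{-1}c_1v^\top+u\,c_2^\top p(-B)^{-1}-\frac1{2\pi i}\int_{\mathcal L}\frac{M(\xi)}{p(\xi)q(-\xi)}\,d\xi, \tag{2.3}$$

*where $M(\xi)=(\xi I-A)^{-1}uv^\top+uv^\top(-\xi I-B)^{-1}$.*

*Proof.* The spectra of $H_d$ and $-\tilde H_d$ are disjoint, which gives unique solvability. The row vector $\mathbf p=(p_0,\dots,p_{d-1})$ satisfies $x\mathbf p(x)=\mathbf p(x)H_d+h_{d+1,d}p(x)e_d^\top$, and similarly for $\mathbf q$. By (2.2),

$$1-(x+y)\mathbf p(x)Y_d\mathbf q(y)^\top=s_1(x)q(y)+p(x)s_2(y) \tag{2.4}$$

with polynomials $s_1,s_2$ of degree less than $d$. Hence $R_d=s_1(A)c_1v^\top+u\,c_2^\top s_2(B)$.

Taking $x=-y=\xi$ in (2.4) gives

$$\Phi(\xi):=\frac1{p(\xi)q(-\xi)}=\frac{s_1(\xi)}{p(\xi)}+\frac{s_2(-\xi)}{q(-\xi)}.$$

The two summands vanish at infinity and have their poles on opposite sides of $\mathcal L$. For $x$ to the left and $-y$ to the right of $\mathcal L$, Cauchy's formula yields

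$$s_1(x)=\frac1{q(-x)}-\frac{p(x)}{2\pi i}\int_{\mathcal L}\frac{\Phi(\xi)}{\xi-x}\,d\xi,\qquad s_2(y)=\frac1{p(-y)}+\frac{q(y)}{2\pi i}\int_{\mathcal L}\frac{\Phi(\xi)}{\xi+y}\,d\xi.$$

Evaluating these identities at $A$ and $B$ proves (2.3). ∎

### 2.3. Quadrature rules on a polygon

Let $n=2N$ be the smallest power of two exceeding $2K$, so that $K<N$ and $4\le n\le4K$. Define the orthogonal matrix $Z\in\mathbb R^{n\times n}$ by $Ze_j=e_{j+1}$ for $j<n$ and $Ze_n=-e_1$. Its spectrum $\mathcal Z=\{\zeta:\zeta^n=-1\}$ consists of $N$ conjugate pairs. Their real parts $x_1,\dots,x_N\in(-1,1)$ are the zeros of $T_N$. Our matrices will be perturbations of $Z-I$, the upwind difference matrix with antiperiodic boundary conditions.

For $1\le k\le K$, a *$(k,\delta)$-rule* is a probability measure $\mu$ that is invariant under complex conjugation, is supported within distance $\delta$ of $\mathcal Z$, and satisfies

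$$\Big|\int z^l\,d\mu\Big|\le\delta,\qquad l=1,\dots,k.$$

For $\delta=0$ we speak of an *exact $k$-rule*. The uniform measure on $\mathcal Z$ is one. Because $n$ is a power of two, every exact $k$-rule charges at least $k+1$ conjugate pairs. This is Lemma A.1, and Lemma A.2 gives the two stable versions that we need.

## 3. The truncated process for normal matrices

We write $A=C-I$ and apply (2.1) to $(C,c)$. This changes the diagonal of $H$ but not the vectors. In this section $h_{ij}$ refers to $C$, and $u_{d+1}=\psi_d(C)c$, so that $p_d(\xi)=\psi_d(1+\xi)$.

### 3.1. A monotone quantity

For Hermitian matrices and $k=1$, the subdiagonal entries of $H$ are nondecreasing; see [1]. The following lemma extends this to normal matrices and all lengths.

**Lemma 3.1.** *Let $C$ be real and normal. Put $F_0=0$ and*

$$F_d=h_{d+1,d}^2-\sum_{i\le d<j}h_{ij}^2,\qquad y_d=C^\top u_d-\sum_{j=d-1}^{d+k-1}h_{dj}u_j.$$

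*Then $F_d-F_{d-1}=\|y_d\|^2$. If $y_1\ne0$, the process never breaks down, $h_{d+1,d}\ge\|y_1\|$ for all $d$, and $y_d\to0$.*

*Proof.* After a breakdown, set all further vectors and coefficients to zero. For $d-1\le j\le d+k-1$ we have $h_{dj}=u_d^\top Cu_j$, and the nonzero vectors among these $u_j$ are orthonormal. By normality,

$$\|y_d\|^2=\|C^\top u_d\|^2-\sum_jh_{dj}^2=\|Cu_d\|^2-\sum_jh_{dj}^2=\sum_ih_{id}^2-\sum_jh_{dj}^2=F_d-F_{d-1}.$$

Therefore $\sum_{j\le d}\|y_j\|^2=F_d\le h_{d+1,d}^2\le\|C\|^2$, which gives the remaining claims. ∎

### 3.2. The limiting recurrence

We call $(C,c)$ *$\eta$-admissible* if $C$ is a real normal matrix, of any order, with all eigenvalues within distance $\eta$ of $\mathcal Z$, and $c$ is a unit vector with $|c^\top C^lc|\le\eta$ for $l=1,\dots,K$. We denote by $\Sigma$ the set of eigenvalues whose eigenspaces are not orthogonal to $c$, and we put $\delta=\sqrt\eta$.

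Collect the $d$th column of $H$ in

$$\alpha^{(d)}_l=h_{d+1-l,d}\quad(0\le l\le k),\qquad a^{(d)}=\alpha^{(d)}-(1,0,\dots,0).$$

A recurrence with constant coefficients $a\in\mathbb R^{k+1}$ has the symbol

$$f_a(w)=w\Big(1+\sum_{l=0}^ka_lw^{-l}\Big),$$

familiar from stationary $k$-step methods [12]. For small $a$ and $|z|\ge1/2$, the contraction principle gives a unique solution $w=w_a(z)$ of $f_a(w)=z$ with $|w|\ge1/4$. It is analytic in $(a,z)$ and satisfies

$$\log\frac{w_a(z)}z=-\sum_{l=0}^ka_lz^{-l}+O(\|a\|^2). \tag{3.1}$$

The remainder has gradient $O(\|a\|)$ with respect to $a$. Set $G_a=\log|w_a|$. If $a,a'=O(\delta)$ and $z$ is within $\delta$ of the unit circle, it follows that

$$G_a(z)-G_{a'}(z)=-t_{a-a'}(\operatorname{Re}z)+O(\delta\|a-a'\|). \tag{3.2}$$

**Theorem 3.2.** *Let $\eta$ be small, let $(C,c)$ be $\eta$-admissible, and let $1\le k\le K$.*

*(i) The process never breaks down. For all $d$ we have $a^{(d)}=O(\delta)$, and $\psi_d(z)/\psi_{d-1}(z)=z(1+O(\delta))$ on $|z|\ge1/2$.*

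*(ii) The vectors $a^{(d)}$ converge to a limit $a$, and $\psi_d/\psi_{d-1}\to w_a$ locally uniformly on $|z|\ge1/2$. Moreover, $G_a\le0$ on $\Sigma$, with equality on the support of a $(k,O(\delta))$-rule carried by $\Sigma$.*

*(iii) The limit $a=a(k,\Sigma)$ depends only on $k$ and $\Sigma$. If two $\eta$-admissible pairs have sets $\Sigma,\Sigma'$ at Hausdorff distance $E$, then $a(k,\Sigma)-a(k,\Sigma')=O(E)$.*

*Proof. Step 1: bounds for all $d$.* The vector $y_1$ is the component of $C^\top c$ orthogonal to $c,Cc,\dots,C^{k-1}c$. Since $C^\top C=I+O(\eta)$, these $k+1$ vectors have Gram matrix $I+O(\eta)$. Hence $\|y_1\|^2\ge1-O(\eta)$.

By Lemma 3.1 there is no breakdown and $h_{d+1,d}^2\ge1-O(\eta)$. Since $\|\alpha^{(d)}\|^2=\|Cu_d\|^2\le1+O(\eta)$, we obtain $a^{(d)}=O(\delta)$. The ratios $r_d=\psi_d/\psi_{d-1}$ satisfy

$$\alpha_0^{(d)}r_d=z-\sum_{l=1}^{\min(k,d)}\frac{\alpha_l^{(d)}}{r_{d-1}\cdots r_{d-l+1}}, \tag{3.3}$$

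with an empty product for $l=1$. If $|z|\ge1/2$ and all earlier ratios have modulus at least $1/4$, then $r_d=z(1+O(\delta))$, so $|r_d|\ge1/4$ as well. This proves (i) by induction.

*Step 2: local linear independence.* Let $\mu_d$ be the spectral measure of $C$ for the vector $u_d$. By Step 1, $u_{d+l}=C^lu_d+O(\delta)$ for $|l|\le k<d$. As $u_{d+l}\perp u_d$ for $1\le l\le k$, the measure $\mu_d$ is a $(k,O(\delta))$-rule. With the constant $\gamma$ of Lemma A.2(a), we get

$$\Big\|\sum_{|l|\le k}\beta_lu_{d+l}\Big\|\ge\frac\gamma2\|\beta\|\qquad\text{for all }\beta. \tag{3.4}$$

*Step 3: the coefficients vary slowly.* Since $y_d\to0$,

$$C^\top Cu_d=\sum_i(H^\top H)_{id}u_i+o(1),\qquad CC^\top u_d=\sum_i(HH^\top)_{id}u_i+o(1).$$

Both sums run over $|i-d|\le k$, and the left-hand sides agree. By (3.4), the entry $(d-l,d)$ of $H^\top H-HH^\top$ tends to zero. That is, for $0\le l\le k$,

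$$\sum_{j=0}^{k-l}\Big(\alpha_j^{(d-l)}\alpha_{j+l}^{(d)}-\alpha_j^{(d-1+j)}\alpha_{j+l}^{(d-1+j)}\Big)\to0. \tag{3.5}$$

Let $\Delta=\limsup_d\|a^{(d)}-a^{(d-1)}\|$. In a term with $j\ge1$ all factors are $O(\delta)$, so the term is $O(\delta\Delta)+o(1)$. Up to the same error, the term $j=0$ equals $a_l^{(d)}-a_l^{(d-1)}$ if $l\ge1$, and twice this difference if $l=0$. Thus $\Delta\le O(\delta)\Delta$, which forces $\Delta=0$.

Equation (3.3), for $d\ge k$, remains true if every ratio is replaced by $w_{a^{(d)}}$. Its right-hand side is $O(\delta)$-Lipschitz in the ratios, and $w_{a^{(d)}}-w_{a^{(d-1)}}\to0$. Subtracting the two equations and taking upper limits gives

$$r_d-w_{a^{(d)}}\to0\quad\text{locally uniformly on }|z|\ge1/2. \tag{3.6}$$

*Step 4: convergence.* Let $(a,\mu)$ be a limit point of $(a^{(d)},\mu_d)$. Take $\lambda$ with $\mu(\{\lambda\})>0$ and put $w=w_a(\lambda)$. Project the relation $y_d\to0$ onto the eigenspace of $\lambda$, on which $C^\top$ acts as $\bar\lambda$. Along the subsequence, the projection of $u_d$ stays away from zero. Hence Step 3 gives

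$$\bar\lambda=\lim\sum_{j=0}^k\alpha_j^{(d-1+j)}\frac{\psi_{d-2+j}(\lambda)}{\psi_{d-1}(\lambda)}=f_a(1/w).$$

As $a$ is real, $f_a(1/\bar w)=\lambda$. By uniqueness, $1/\bar w=w$. So $G_a=0$ on the support of $\mu$.

If two limit points $(a,\mu)$ and $(a',\mu')$ have the same support, then (3.2) and Lemma A.2(b) give $\gamma\|a-a'\|\le O(\delta)\|a-a'\|$, so $a=a'$. Since $\Sigma$ is finite, the bounded sequence $a^{(d)}$ has finitely many limit points. Its increments tend to zero, so it converges.

By (3.6), $r_d\to w_a$, and thus $|\psi_d(\lambda)|^{1/d}\to|w_a(\lambda)|$. For $\lambda\in\Sigma$ we have $|\psi_d(\lambda)|^2\mu_1(\{\lambda\})\le1$. Therefore $G_a(\lambda)\le0$, which completes (ii).

*Step 5: stability.* Let $(a,\mu)$ and $(a',\mu')$ be given by (ii) for $\Sigma$ and $\Sigma'$. On the support of $\mu$ we have $G_a=0$ and $G_{a'}\le O(E)$. By (3.2),

$$t_{a-a'}(\operatorname{Re}z)\le O(E+\delta\|a-a'\|)$$

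there. In the same way, $-t_{a-a'}$ obeys this bound on the support of $\mu'$. Lemma A.2(b) gives $a-a'=O(E)$. ∎

Geometrically, the process selects a curve $f_a(\{|w|=1\})$ that encloses $\Sigma$ and passes through at least $k+1$ conjugate pairs. The curves for different $k$ need not be nested, and this is the freedom that we exploit.

## 4. Theoretical investigation of the convergence factors

### 4.1. Convergence analysis for the matrix equation

**Theorem 4.1.** *Let $\eta$ be small, and let $(A+I,c_1)$ and $(B^\top+I,c_2)$ be $\eta$-admissible. Let $a,\tilde a$ be their limits for the lengths $k,\tilde k\le K$. Then the truncated method for (1.1) is well defined, and $R_d\ne0$ for $d\ge d_0$, where $d_0$ depends only on $K$. The convergence factor $\varrho$ exists and satisfies*

$$-\log\varrho=\max_{-1/4\le\xi\le1/4}\big(G_a(1+\xi)+G_{\tilde a}(1-\xi)\big). \tag{4.1}$$

*In particular, $\varrho$ is a Lipschitz function of $(a,\tilde a)$, and*

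$$\log\varrho=t_a(1)+t_{\tilde a}(1)+O(\|a\|^2+\|\tilde a\|^2). \tag{4.2}$$

*Proof.* By Theorem 3.2(i), the zeros of $p_d$ and $q_d$ lie in $|1+\xi|<1/2$, so the method is well defined. On the strip $|\operatorname{Re}\xi|<1/2$ we can write

$$p_d(\xi)q_d(-\xi)=e^{d\phi_d(\xi)},\qquad \phi_d(\xi)=\log(1-\xi^2)+O(\delta),$$

with $\phi_d$ analytic and real on the real axis. By Cauchy's estimates, the first three derivatives of the remainder are $O(\delta)$ for $|\operatorname{Re}\xi|\le1/4$. Thus $\phi_d$ has a unique maximizer $\xi_d=O(\delta)$ on $[-1/4,1/4]$, and $\phi_d''(\xi_d)=-2+O(\delta)$. Moreover,

$$\operatorname{Re}\phi_d(\xi_d+is)-\phi_d(\xi_d)\ge\tfrac12\log(1+s^2),\qquad s\in\mathbb R. \tag{4.3}$$

For $|s|$ below a fixed threshold this follows from Taylor's formula. For the other $s$, the left-hand side is $\log(1+s^2)+O(\delta)$.

Put $\omega=(1-\cos(\pi/n))/2$. The normal matrices $A$ and $B$ have their eigenvalues in $\operatorname{Re}\xi\le-\omega$, and $|\xi_d|\le\omega/2$. So Proposition 2.1 applies to the line through $\xi_d$. On this line $M$ and $M'$ are $O(1)$, and

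$$u^\top M(\xi_d)v=u^\top(\xi_dI-A)^{-1}u+v^\top(-\xi_dI-B)^{-1}v\asymp1.$$

Substitute $\xi=\xi_d+is/\sqrt d$ in (2.3). By (4.3), for $d\ge2$ the integrand divided by $e^{-d\phi_d(\xi_d)}$ is $O((1+s^2/2)^{-1})$. On bounded sets it differs from $e^{\phi_d''(\xi_d)s^2/2}M(\xi_d)$ by $o(1)$, uniformly over the admissible data. The integral term therefore has norm $\asymp d^{-1/2}e^{-d\phi_d(\xi_d)}$ for large $d$.

The first two terms of (2.3) have norm at most $(1+\omega)^{-d}e^{O(\delta)d}$, again by Theorem 3.2(i). They are negligible because $\phi_d(\xi_d)=O(\delta)$. Hence

$$\|R_d\|_F\asymp d^{-1/2}e^{-d\phi_d(\xi_d)},\qquad d\ge d_0.$$

By Theorem 3.2(ii), $\phi_d$ converges uniformly on $[-1/4,1/4]$ to the function in (4.1), which proves that formula. This function is within $O(\|a\|+\|\tilde a\|)$ of $\log(1-\xi^2)$ in $C^2$. Its maximum thus exceeds its value at $0$ by $O(\|a\|^2+\|\tilde a\|^2)$, and (3.1) gives (4.2). ∎

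### 4.2. On one-sided approximation

Identify $g\in\mathbb R^K$ with the polynomial $\sum_{l=1}^Kg_lT_l$. For $1\le k\le K$, consider the linear program

$$\text{minimize } b_0\quad\text{over } b\in\mathbb R^{k+1},\quad\text{subject to } t_b(x_j)\ge g(x_j),\ \ j=1,\dots,N.$$

Its dual maximizes $\int g(\operatorname{Re}z)\,d\mu$ over the exact $k$-rules. This is the classical link between one-sided approximation and quadrature [3].

Both programs are feasible. So there is a polynomial $P_kg$ of degree at most $k$ that majorizes $g$ at all $x_j$ and equals $g$ at the real parts of the nodes of some exact $k$-rule. By Lemma A.2(b), these two properties determine $P_kg$, and $P_kg$ is Lipschitz in $g$. It is also positively homogeneous in $g$.

The optimal value $b_0$ is nonincreasing in $k$. The values of the optimal polynomials at $1$ obey no such constraint.

**Proposition 4.2.** *Let $\tau$ be a continuous map from a neighborhood of $0\in\mathbb R^K$ to $\mathbb R^K$, with*

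$$\tau_k(g)=(P_kg)(1)+O(\|g\|^2),\qquad k=1,\dots,K.$$

*Then for every small $y\in\mathbb R^K$ there is $g=O(\|y\|)$ with $\tau(g)=y$.*

*Proof.* Let $D$ be the invertible map $Dy=(y_1,y_2-y_1,\dots,y_K-y_{K-1})$, and put $\Psi(g)=D\big((P_kg)(1)\big)_{k=1}^K$. Let $g\ne0$ have degree $m$. We claim that $\Psi_m(g)\,g_m>0$.

We have $P_mg=g$. If $m=1$, then $\Psi_1(g)=g_1$. If $m\ge2$, the polynomial $g-P_{m-1}g$ has degree $m$, and its leading coefficient has the sign of $g_m$. By Lemma A.1, it vanishes at $m$ of the points $x_j<1$. Its value at $1$, which is $\Psi_m(g)$, therefore has the sign of $g_m$.

It follows that $s\Psi(g)+(1-s)g\ne0$ for $g\ne0$ and $0\le s\le1$. By compactness and homogeneity, there is $\sigma>0$ such that

$$\|s\Psi(g)+(1-s)g\|\ge\sigma\|g\|.$$

For $y=0$ take $g=0$. Otherwise consider the sphere $\|g\|=2\|Dy\|/\sigma$. On it, for small $y$,

$$\|sD(\tau(g)-y)+(1-s)g\|\ge\tfrac\sigma2\|g\|-O(\|g\|^2)>0.$$

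So $D(\tau-y)$ is homotopic to the identity without zeros on the sphere. It has Brouwer degree one and vanishes somewhere in the ball. ∎

### 4.3. Prescribing the factors

**Theorem 4.3.** *For every $K\ge1$ there is $\varepsilon_K>0$ with the following property. Let $\varrho_1,\dots,\varrho_K\in[1-\varepsilon_K,1+\varepsilon_K]$ be arbitrary. Then there are real, normal, negative definite matrices $A$ and $B$ of order $n\le4K$, with condition numbers at most $n$, such that the following holds for all unit vectors $c,c_1,c_2$ within distance $\varepsilon_K$ of $e_1$.*

*(a) For $AX+XA^\top=cc^\top$ and each $k\le K$, the truncated method with length $k$ is well defined and has convergence factor $\varrho_k$.*

*(b) For $(Z-I)X+XB=c_1c_2^\top$ and all $k,\tilde k\le K$, the truncated method with lengths $k,\tilde k$ is well defined and has convergence factor $\varrho_{\tilde k}$.*

*Proof.* Fix $\eta$ small enough for Theorems 3.2 and 4.1. For $g\in\mathbb R^K$ let

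$$C_g=Z\exp\Big(g\big(\tfrac12(Z+Z^\top)\big)\Big).$$

This matrix is real and normal, with spectrum $\Sigma_g=\{\zeta e^{g(\operatorname{Re}\zeta)}:\zeta\in\mathcal Z\}$. If $g$ and $c-e_1$ are small, then $(C_g,c)$ is $\eta$-admissible. Also $\Sigma=\Sigma_g$, because all entries of the unit eigenvectors of $Z$ have modulus $n^{-1/2}$.

For the pair $(Z,e_1)$ we have $u_{d+1}=Zu_d$, so $a(k,\Sigma_0)=0$. By Theorem 3.2(iii), $a=a(k,\Sigma_g)$ is independent of $c$, continuous in $g$, and $O(\|g\|)$. Formula (3.1) gives

$$G_a\big(\zeta e^{g(\operatorname{Re}\zeta)}\big)=(g-t_a)(\operatorname{Re}\zeta)+O(\|g\|^2).$$

Take the rule of Theorem 3.2(ii) and move its nodes radially to $\mathcal Z$. At the real parts of these nodes,

$$t_a=g+O(\|g\|^2)\le P_kg+O(\|g\|^2).$$

Since $G_a\le0$ on $\Sigma_g$, at the real parts of the nodes of the exact rule belonging to $P_kg$ we have

$$t_a\ge g-O(\|g\|^2)=P_kg-O(\|g\|^2).$$

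Lemma A.2(b) now yields $t_a=P_kg+O(\|g\|^2)$.

Let $\varrho_k(g)$ be the convergence factor for the Lyapunov equation with $A=C_g-I$. By Theorem 4.1, it is independent of $c$ and continuous in $g$, and

$$\tfrac12\log\varrho_k(g)=(P_kg)(1)+O(\|g\|^2).$$

Proposition 4.2 with $y_k=\frac12\log\varrho_k$ provides $g=O(\varepsilon_K)$ for which (a) holds.

For (b), take $B^\top=C_g-I$. The limit on the left side is zero for every $k$. The logarithm of the factor is thus independent of $k$ and equals $(P_{\tilde k}g)(1)+O(\|g\|^2)$. Apply Proposition 4.2 with $y_k=\log\varrho_k$.

Finally, $Z-I$ is negative definite and has condition number $\cot(\pi/2n)<2n/\pi$. For small $\varepsilon_K$, the matrices $A$ and $B$ are therefore negative definite with condition numbers at most $n$. ∎

Part (b) has the same form as the experiment in [13], where the left length is fixed and the right length varies.

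We now translate the factors into iteration counts. Let $d_k(\mathtt{tol})$ be the first $d$ with $\|R_d\|_F\le\mathtt{tol}$ for the length $k$, or $\infty$ if there is none.

**Corollary 4.4.** *Let $S\subseteq\{1,\dots,K\}$, and let positive numbers $\nu_k$, $k\in S$, be given. There are a matrix $A$ as in Theorem 4.3(a) and a constant $L>0$ such that, for all unit vectors $c$ near $e_1$,*

$$\lim_{\mathtt{tol}\to0}\frac{d_k(\mathtt{tol})}{\log(1/\mathtt{tol})}=L\nu_k,\qquad k\in S.$$

*For the other $k\le K$, the residual grows exponentially, and $d_k(\mathtt{tol})=\infty$ once $\mathtt{tol}$ is below a positive threshold.*

*Proof.* For large $L$, prescribe $\varrho_k=e^{-1/(L\nu_k)}$ if $k\in S$, and $\varrho_k=e^{1/L}$ otherwise. The claims follow if no residual is exactly zero. Theorem 4.1 covers $d\ge d_0$. For the finitely many $d<d_0$, it suffices by continuity to consider $A=Z-I$ and $c=e_1$.

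In that case $p_d(\xi)=(1+\xi)^d$. By (2.4), $R_d=s(Z)e_1u_{d+1}^\top+u_{d+1}(s(Z)e_1)^\top$, where $s$ is the Taylor polynomial of $(2-z)^{-d}$:

$$s(z)=\sum_{j<d}\sigma_jz^j,\qquad \sigma_j=\binom{d-1+j}{j}2^{-d-j}.$$

The $\sigma_j$ are positive and nondecreasing, and $\sigma_1>\sigma_0$ if $d\ge3$. A zero of $s$ satisfies $\sigma_{d-1}z^d=\sigma_0+\sum_{j=1}^{d-1}(\sigma_j-\sigma_{j-1})z^j$. On the unit circle, equality in the triangle inequality forces $z=\pm1$. Thus $s(Z)$ is nonsingular and $R_d\ne0$. ∎

**Remark 4.5.** The construction also covers random right-hand sides. Replace $A$ by $I_m\otimes A$, and let $c$ be a normalized Gaussian vector. Almost surely $\Sigma=\Sigma_g$. As $m\to\infty$, the moments $c^\top(I_m\otimes C_g)^lc$, $1\le l\le K$, converge in probability to $\operatorname{tr}(C_g^l)/n=O(\|g\|)$. So the factors are exactly $\varrho_1,\dots,\varrho_K$ with probability tending to one. By Theorems 3.2(iii) and 4.1, a small perturbation of norm $E$ that keeps the matrix real and normal changes them by $O(E)$, even if it splits the multiple eigenvalues.

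**Remark 4.6.** On the equations of Theorem 4.3, full Arnoldi is exact at step $n$. So is the sketched Galerkin approximation of [13], for every $k$ and all sketches that are injective on the Krylov spaces. Indeed, at that step the projected matrices are similar to the coefficient matrices.

## 5. An explicit example

The factors in Theorem 4.3 are close to $1$. Without normality, an explicit matrix shows that one additional orthogonalization per step can turn finite termination into divergence.

**Proposition 5.1.** *Let $m\ge4$, $c=e_1$ and $A=C-I\in\mathbb R^{m\times m}$, where*

$$Ce_j=e_{j+1}\ \ (j\le m-2),\qquad Ce_{m-1}=\tfrac34e_1+\tfrac32e_m,\qquad Ce_m=-\tfrac32e_1-\tfrac12e_2-3e_m.$$

*Then $A$ is negative definite and $\|A\|_2<6$. For every length $k\ne m-1$, the truncated method solves $AX+XA^\top=cc^\top$ exactly at step $m$. For $k=m-1$, it is well defined and has convergence factor $(9/7)^{2/m}>1$.*

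*Proof.* The norm bound follows from $\|A\|_1=6$ and $\|A\|_\infty=11/2$. For $x\in\mathbb R^m$ put $P=x_{m-1}+x_1$ and $D=x_{m-1}-x_1$. Then $-x^\top Ax=Q+4x_m^2-x_m\ell$, where

$$Q=\tfrac12\sum_{j=1}^{m-2}(x_{j+1}-x_j)^2+\tfrac1{16}P^2+\tfrac7{16}D^2,\qquad \ell=\tfrac74D-\tfrac14P-\tfrac12(x_2-x_1).$$

The form $Q$ is positive definite in $x_1,\dots,x_{m-1}$, and $\ell^2\le\frac{17}2Q$ by the Cauchy–Schwarz inequality. Since $17/2<16$, the matrix $A$ is negative definite.

For all $k$ we have $u_j=e_j$ for $j<m$. If $k\le m-2$, the vector $u_1$ has left the window at step $m-1$, so $u_m=(e_1+2e_m)/\sqrt5$. This is an eigenvector of $C$ with eigenvalue $-3$, so $h_{m+1,m}=0$. It also follows that the eigenvalues of $A$ are $-1$ and $-4$. If $k\ge m$, the process is full Arnoldi and again $h_{m+1,m}=0$. In both cases $H_m$ is similar to $A$ and $R_m=0$.

If $k=m-1$, then $u_m=e_m$ and $u_{m+1}=-e_1$, after which the process repeats with $u_{d+m}=-u_d$. Its polynomials are $\psi_{jm+l}=\Lambda^j\psi_l$ for $0\le l<m$, with

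$$\psi_l=z^l\ \ (l\le m-2),\qquad \psi_{m-1}=\tfrac23\big(z^{m-1}-\tfrac34\big),\qquad \Lambda=\tfrac49z^{m-1}(z+3)-1.$$

On $\operatorname{Re}z\ge1$ we have $|\psi_l|\ge1/6$ and $|\Lambda|\ge7/9=\Lambda(1)$. So Proposition 2.1 applies with the imaginary axis. The first two terms of (2.3) tend to zero, because $|\Lambda|>1$ at the eigenvalues $2$ and $5$ of $I-A$.

On the axis, $M$ is bounded and $p_d(is)p_d(-is)=|p_d(is)|^2$. Moreover,

$$u^\top M(is)u=2\operatorname{Re}\,u^\top(isI-A)^{-1}u>0,$$

with a positive lower bound for $|s|\le1$ that is uniform over unit vectors $u$. The norm of the integral in (2.3) thus lies between fixed positive multiples of

$$\int_{-1}^1|\psi_d(1+is)|^{-2}\,ds\qquad\text{and}\qquad\int_{\mathbb R}|\psi_d(1+is)|^{-2}\,ds.$$

The $d$th roots of both integrals tend to $\max_s|\Lambda(1+is)|^{-2/m}=(9/7)^{2/m}$. ∎

For $m=61$, the two lengths compared in [13] behave in opposite ways: $k=40$ returns the exact solution after 61 steps, and $k=60$ diverges.

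## 6. Conclusions

The loss of monotonicity observed in [13] has no general bound. For normal negative definite coefficients, the lengths $1,\dots,K$ can be ranked in any order, with any limiting ratios between their iteration counts, and any subset of them can diverge. Success of the plain truncated method for some of these lengths therefore implies nothing about the others. Independence of $k$ in exact arithmetic is thus a real advantage of the sketched method.

The results have limits. We have not estimated $\varepsilon_K$, which may be very small, so the iteration counts in Corollary 4.4 can far exceed the order of the matrix. The analysis covers rank-one right-hand sides and exact arithmetic. We also do not claim that the mechanism of Section 3 causes the particular counts reported in [13], whose matrices are not of the form treated here.

## Appendix A. Nondegeneracy of the quadrature rules

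**Lemma A.1.** *For $1\le k\le K$, every exact $k$-rule charges at least $k+1$ conjugate pairs.*

*Proof.* The numbers $\vartheta_j=2x_j$ are the roots of $2T_N(y/2)$. Since $N\ge2$ is a power of two, this polynomial is an iterate of $y^2-2$. It is monic, congruent to $y^N$ modulo 2, and has constant term $\pm2$. By Eisenstein's criterion it is irreducible. So each $\vartheta_j$ is an algebraic integer that is not a unit, and $\prod_j\vartheta_j=\pm2$.

Suppose that an exact $k$-rule is carried by the pairs with indices in a set $J$, where $|J|=k$. The Laurent polynomial $\prod_{j\in J}(z+z^{-1}-\vartheta_j)$ vanishes on the support, and its integral equals its constant term. That term is therefore zero.

For $l\ge1$, the constant term of $(z+z^{-1})^l$ is even. Hence $\prod_{j\in J}\vartheta_j=2\beta$ for an algebraic integer $\beta$, and so $\beta\prod_{j\notin J}\vartheta_j=\pm1$. As $k<N$, the last product is not empty. Some $\vartheta_j$ is then a unit, which is a contradiction. ∎

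**Lemma A.2.** *There are $\gamma,\delta_0>0$, depending only on $K$, such that any two $(k,\delta_0)$-rules $\mu,\mu'$ with $k\le K$ have the following properties.*

*(a) For all $\beta\in\mathbb R^{2k+1}$, $\ \int\big|\sum_{|l|\le k}\beta_lz^l\big|\,d\mu\ge\gamma\|\beta\|$.*

*(b) Let $b\in\mathbb R^{k+1}$ and $E\ge0$. If $t_b(\operatorname{Re}z)\le E$ on the support of $\mu$ and $t_b(\operatorname{Re}z)\ge-E$ on the support of $\mu'$, then $\gamma\|b\|\le E$.*

*Proof.* Write $t=t_b(\operatorname{Re}z)$. Under the hypotheses of (b),

$$W:=\int(|t|+t)\,d\mu-\int t\,d\mu'\le3E.$$

It suffices to bound $W$ and the integral in (a) from below for unit vectors $b$ and $\beta$.

Suppose first that the rules are exact. Then $\int t\,d\mu=\int t\,d\mu'=b_0$, so $W=\int|t|\,d\mu$. This is positive by Lemma A.1, since $t_b$ has at most $k$ zeros. The integral in (a) is positive too, since $\mu$ charges at least $2k+2$ points and the integrand has at most $2k$ zeros on the circle.

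Both quantities are jointly continuous in the coefficients and in the measures, with the weak topology. Every sequence of $(k,\delta)$-rules with $\delta\to0$ has a subsequence converging to an exact rule. Compactness therefore gives uniform positive lower bounds for small $\delta_0$. ∎
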